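\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vep}{\varepsilon}
\numberwithin{equation}{section}

\title[Phase transitions in the block spin Potts model]{The number of first-order phase transitions in the block spin Potts model with arbitrary block sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 82B26, Secondary 60F10, 82B20}
\keywords{block spin Potts model, first-order phase transition, Yang--Lee edge, maximum principle}

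\begin{document}

\begin{abstract}
We study the block spin Potts model with $q\ge3$ colors, interaction $\beta$ within the blocks and interaction $\alpha\in(0,\beta)$ between them. For blocks of equal size, Kn\"opfel, L\"owe and Sambale found a single phase transition. We allow any finite number of blocks with arbitrary positive proportions. If the proportions take $d$ different values, the model passes through at most $d+C_q$ first-order transitions as the temperature is lowered, where $C_q$ depends on $q$ only. This is optimal up to the additive constant, since there are exactly $d$ such transitions for small $\alpha/\beta$. The constant can be dropped when $q$ is large in terms of the smallest proportion. For $\beta\le2\alpha$ there is exactly one first-order transition, whatever the proportions. The proof continues the mean-field equation to the complex curve formed by the Yang--Lee edges of the blocks.
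\end{abstract}

\maketitle

\section{Introduction}

Block spin models are among the simplest inhomogeneous systems of statistical mechanics. The particles are divided into finitely many groups, and the coupling of two particles depends only on their groups. For Ising spins they have been studied e.\,g.\ in \cite{GC08,FC11,KLSS20}. With $q\ge3$ colors and a single group one obtains the Curie--Weiss--Potts model, which has one phase transition, of first order \cite{KS89,EW90}.

The block spin Potts model, with coupling $\beta$ within the blocks and $0<\alpha<\beta$ between them, was introduced by Kn\"opfel, L\"owe and Sambale \cite{KLS20} and, for two blocks, by Liu \cite{Liu20}. Theorem 4.7 of \cite{KLS20} says that for blocks of asymptotically equal size there is again a single transition, from the uniform distribution to $q$ phases with one predominant color. Arbitrary block sizes were left open there. Jalowy, L\"owe and Sambale \cite{JLS22} treated arbitrary sizes and more general interactions at sufficiently high temperature, where they proved a central limit theorem. The work on the energy landscape \cite{Kim21} and on the dynamics \cite{Mun22} concerns equal blocks. For a different inhomogeneous model, with an interaction of rank one, conditions for a unique first-order transition are given in \cite{GGHJM25}.

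In this note we follow the model with arbitrary block sizes through all temperatures. Blocks of different sizes may order one after another, so the main question is how many transitions there are. Suppose that the block proportions take $d$ different values. We prove in Theorem \ref{thm:main} that there are at most
\[
d+C_q
\]
first-order transitions, counted with multiplicity. Here $C_q$ does not depend on $\alpha$, $\beta$, the number of blocks or their sizes. There are exactly $d$ such transitions if $\alpha/\beta$ is small, and exactly one if $d=1$ or $\beta\le2\alpha$. If $\log(q-1)\ge2+4/\gamma_{\min}$, where $\gamma_{\min}$ is the smallest proportion, the maximal number over all $0<\alpha<\beta$ is exactly $d$. The constant $C_q$ comes from a compactness argument, and we do not know whether it can always be taken to be $0$. Continuous transitions are not counted.

The mean-field equation is a sum of $d$ sigmoidal terms. Their positions, widths and weights all change with the temperature, and the difficulty is to control the oscillations of the sum where the terms overlap. Each subcritical term has a pair of complex branch points, its Yang--Lee edges \cite{LY52,Fis78}, and the upper ones all lie on a curve that depends on $q$ only. We use the maximum principle to move the oscillations from the real axis to this curve. On an initial piece of the curve, a differential inequality forces every oscillation to enclose a branch point. The branch points move monotonically with the temperature, so each is used at most once.

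Section 2 introduces the model. In Section 3 we reduce the search for equilibria to a scalar equation. Section 4 treats this equation for small fields, and Section 5 contains the analytic continuation. In Section 6 we count the transitions, state the main theorem and discuss its sharpness.

Let us mention the ideas that we borrow. The large deviation principle is taken from \cite{KLS20}. The entropy inequality in Lemma \ref{lem:color} is due to Harremo\"es and Tops\o e \cite{HT01}, and applying such an inequality row by row goes back to Achlioptas and Naor \cite{AN05}. Lemma \ref{lem:fields}(2) is the lattice argument of Topkis \cite{Top78}. Counting sign changes by a maximum principle is a classical device, familiar from Sturm's theory of the heat equation and from the study of nodal domains.

\section{The model}

Let $q\ge3$ and $s\ge2$. Split $\{1,\dots,N\}$ into blocks $S_1,\dots,S_s$ with $|S_k|/N\to\gamma_k>0$. Let $d$ be the number of different values among the $\gamma_k$, and let $\gamma_{\min}$ be the smallest one. For $0<\alpha<\beta$, let $A$ be the $s\times s$ matrix with diagonal entries $\beta$ and all other entries $\alpha$. For $\omega\in\{1,\dots,q\}^N$ put
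\[
H_N(\omega)=-\frac1{2N}\sum_{k,k'}A_{kk'}\sum_{i\in S_k,\,j\in S_{k'}}\mathbf 1_{\omega_i=\omega_j},
\qquad
\mu_{N,\lambda}(\omega)=\frac{e^{-\lambda H_N(\omega)}}{Z_{N,\lambda}},
\]
where $\lambda>0$ is the inverse temperature. This is the model of \cite{KLS20} with parameters $(\lambda\alpha,\lambda\beta)$.

Let $M_N$ be the $s\times q$ matrix whose $k$-th row is the empirical distribution of the colors in $S_k$. Denote by $\rho$ the uniform distribution on the colors and by $Q$ the matrix with all rows equal to $\rho$. By \cite[Theorem 3.2]{KLS20}, $M_N$ satisfies a large deviation principle on the stochastic $s\times q$ matrices with speed $N$ and rate function $\max G_\lambda-G_\lambda$, where
\[
G_\lambda(\nu)=\frac\lambda2\sum_{k,k'}A_{kk'}\gamma_k\gamma_{k'}\langle\nu_k,\nu_{k'}\rangle-\sum_k\gamma_kH(\nu_k|\rho).
\]
Here $\nu_k$ is the $k$-th row of $\nu$ and $H(\cdot|\rho)$ is the relative entropy. Hence every limit law of $M_N$ is carried by the maximizers of $G_\lambda$, which we call \emph{equilibria}.

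Let $n(\lambda)$ be the number of equilibria up to permutations of the colors. We call $\lambda$ a \emph{transition point} if $n(\lambda)\ge2$. We will see that these are exactly the first-order transitions, i.\,e.\ the points where $\max G_\lambda$ is not differentiable. Their number, counted with multiplicity, is
\[
\cN=\sum_{\lambda>0}\big(n(\lambda)-1\big)\in\{0,1,\dots,\infty\}.
\]
Throughout we use the constants
\[
a=\frac{q-2}q,\qquad \ell=\artanh a=\tfrac12\log(q-1),\qquad \kappa=\frac1{2(1+a)},\qquad t_*=\ell-a>0 .
\]
The critical point of the Curie--Weiss--Potts model is $\zeta_q=2\frac{q-1}{q-2}\log(q-1)=\ell/(a\kappa)$.

\section{Equilibria for arbitrary block sizes}

For $u\in[a-1,a+1]^s$ and a color $c$, let $\nu^c(u)$ be the stochastic matrix whose $k$-th row has the entry $\frac1q+\frac{u_k}2$ at $c$ and $\frac1q-\frac{u_k}{2(q-1)}$ elsewhere. This row has squared Euclidean distance $\kappa u_k^2$ from $\rho$ and relative entropy $Y(u_k)$, where
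\[
Y(0)=0,\qquad Y'(u)=y(u):=\ell+\artanh(u-a).
\]
Therefore $G_\lambda(\nu^c(u))=G_\lambda(Q)+F_\lambda(u)$ with
\[
F_\lambda(u)=\lambda E(u)-\sum_k\gamma_kY(u_k),\qquad E(u)=\frac\kappa2\sum_{k,k'}A_{kk'}\gamma_k\gamma_{k'}u_ku_{k'} .
\]
A maximizer of $F_\lambda$ on $[a-1,a+1]^s$ will be called a \emph{profile}.

\begin{lemma}\label{lem:color}
Profiles have non-negative entries, and the equilibria are exactly the matrices $\nu^c(u)$ with $u$ a profile. In particular, $n(\lambda)$ is the number of profiles.
\end{lemma}

\begin{proof}
Let $p$ minimize $H(\cdot|\rho)$ among the probability vectors at a given distance from $\rho$. Suppose that $p$ has three entries $p_1\ge p_2>p_3$, and put $P(X)=\prod_{i\le3}(X-p_i)$. For small $\vep>0$ the roots $p_i(\vep)$ of $P-\vep$ are positive and distinct. Their sum and their sum of squares do not depend on $\vep$. Moreover,
\[
\frac{d}{d\vep}\sum_{i\le3}p_i(\vep)\log p_i(\vep)=\sum_{i\le3}\frac{1+\log p_i(\vep)}{P'(p_i(\vep))}<0,
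\]
because this is a second divided difference of a strictly concave function. This contradicts minimality. So the $q-1$ smallest entries of $p$ are equal.

Given $\nu$, put $u_k=|\nu_k-\rho|/\sqrt\kappa\in[0,1+a]$. We have just seen that $H(\nu_k|\rho)\ge Y(u_k)$, and the Cauchy--Schwarz inequality gives $\langle\nu_k,\nu_{k'}\rangle\le\frac1q+\kappa u_ku_{k'}$. Hence $G_\lambda(\nu)\le G_\lambda(Q)+F_\lambda(u)$, with equality only if $\nu=\nu^c(u)$ for some $c$. Since $q\ge3$, a matrix $\nu^{c'}(u')$ with some $u'_k<0$ is not of this form. Both claims follow.
\end{proof}

Next we consider one block with coupling $K\ge0$ in a field $t\in\R$. Put
\[
P_K(t)=\max_{|u-a|\le1}\Big(tu+\frac K2u^2-Y(u)\Big),\qquad x_K=\ell-aK,\qquad g_K(m)=\artanh m-Km .
\]
The substitution $u=a+m$ turns this into the variational problem of the Curie--Weiss model in the field $t-x_K$. Thus the maximizer is $U_K(t)=a+m$, where $m$ is the unique solution of
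\begin{equation}\label{eq:cw}
g_K(m)=t-x_K
\end{equation}
that has the sign of $t-x_K$. The only exception is $K>1$, $t=x_K$. There $P_K$ has a convex kink, and $U_K$ is left undefined. These kinks lie to the left of $x_1=t_*$. Elsewhere $U_K=P_K'$ is continuous and increasing, and \eqref{eq:cw} reads $y(U_K)=t+KU_K$.

For $t>0$ we have $U_K(t)>0$. Indeed, if $m<0$, then $0<g_K(|m|)=x_K-t<g_K(a)$, and convexity of $g_K$ on $[0,1)$ gives $|m|<a$. Consequently,
\begin{equation}\label{eq:pos}
0<U_0(t)\le U_K(t)\le1+a\qquad(t>0).
\end{equation}
Comparing the maximization problems for two values of $K$ shows that $U_K(t)$ is non-decreasing in $K$ for $t>0$. By the equation $y(U_K)=t+KU_K$, it is strictly increasing.

Write $r=|m|$ and $\eta=1-K(1-r^2)$. From
\begin{equation}\label{eq:artanh}
Kr\le\artanh r\le r+\frac{r^3}{3(1-r^2)}
\end{equation}
we get $\frac23r^2\le\eta\le1$. So $U_K$ is analytic except at $t=x_K$ when $K\ge1$, and
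\begin{equation}\label{eq:der}
U_K'=\frac{1-r^2}\eta,\qquad U_K''=-\frac{2m}{\eta^2}\,U_K',\qquad U_K'''=\frac{2\big(6r^2-(1+3r^2)\eta\big)}{\eta^4}\,U_K' .
\end{equation}

Returning to the full model, put $w_k=\kappa\alpha\gamma_k$, $K_k=\kappa(\beta-\alpha)\gamma_k$ and
\[
\Phi_\lambda(t)=\sum_k\gamma_kP_{\lambda K_k}(t)-\frac{t^2}{2\lambda\kappa\alpha},\qquad
\Psi(t,\lambda)=\lambda\kappa\alpha\,\Phi_\lambda'(t)=\lambda\sum_kw_kU_{\lambda K_k}(t)-t .
\]
The \emph{field} of a profile $u$ is $t=\lambda\sum_kw_ku_k\in[0,\lambda\alpha/2]$.

\begin{lemma}\label{lem:fields}
Let $u$ be a profile at $\lambda$ with field $t$.
\begin{enumerate}
\item The point $t$ maximizes $\Phi_\lambda$ and is not a kink of any $P_{\lambda K_k}$. We have $u_k=U_{\lambda K_k}(t)$ and $\Psi(t,\lambda)=0$.
\item If $u'$ is a profile at $\lambda'>\lambda$ with field $t'$, then $u\le u'$ entrywise and $t\le t'$.
\item If $u\ne0$, then $\max_ku_k\ge2a$ and $t\ge2\ell\alpha/\beta$.
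\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have
\[
F_\lambda(u)=\max_{t\in\R}\Big[\sum_k\gamma_k\Big(tu_k+\frac{\lambda K_k}2u_k^2-Y(u_k)\Big)-\frac{t^2}{2\lambda\kappa\alpha}\Big],
\]
and the maximum is attained at the field. Now interchange the two maximizations. A convex kink cannot be a maximum point of $\Phi_\lambda$.

(2) The coefficients of $E$ are positive, so $E(u\wedge u')+E(u\vee u')\ge E(u)+E(u')$. Hence
\[
F_\lambda(u\wedge u')+F_{\lambda'}(u\vee u')\ge F_\lambda(u)+F_{\lambda'}(u')+(\lambda'-\lambda)\big(E(u\vee u')-E(u')\big).
\]
As $E$ is strictly increasing on the non-negative orthant, this forces $u\vee u'=u'$.

(3) The equations $y(u_k)=t+\lambda K_ku_k$ give
\begin{equation}\label{eq:value}
F_\lambda(u)=\sum_k\gamma_k\psi(u_k),\qquad \psi(v)=\tfrac12vy(v)-Y(v).
\end{equation}
We have $\psi(0)=\psi'(0)=\psi(2a)=0$, and $\psi''(v)=\frac12vy''(v)$ has the sign of $v-a$ for $v>0$. So $\psi<0$ on $(0,2a)$. Since $F_\lambda(u)\ge F_\lambda(0)=0$, some $u_k\ge2a$. For this $k$,
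\[
2\ell\le y(u_k)=t+\frac{\beta-\alpha}\alpha\,\lambda w_ku_k\le\frac\beta\alpha\,t.\qedhere
\]
\end{proof}

By (1), the profiles at $\lambda$ are totally ordered by their fields, so $E$ takes different values on them. The one-sided derivatives of $\max F_\lambda$ are the smallest and the largest of these values. Hence the transition points are exactly the first-order transitions.

A \emph{jump} is a triple $(\lambda,t^-,t^+)$, where $t^-<t^+$ are the fields of two profiles at $\lambda$. If $\cN\ge L$, then by (2) there is a \emph{chain} of $L$ jumps $(\lambda_j,t_j^-,t_j^+)$, meaning that
\[
\lambda_j\le\lambda_{j+1}\quad\text{and}\quad t_j^+\le t_{j+1}^-\qquad(1\le j<L).
\]
So we have to bound the length of chains. Call an open interval \emph{marked at $\lambda$} if it contains one of the points $x_{\lambda K_k}$.

\begin{lemma}\label{lem:mark}
Let $\lambda_1\le\dots\le\lambda_L$, and let $I_1,\dots,I_L$ be disjoint open intervals, ordered from left to right. If each $I_j$ is marked at $\lambda_j$, then $L\le d$.
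\end{lemma}

\begin{proof}
If $x_{\lambda_jK_k}\in I_j$ and $j'>j$, then $x_{\lambda_{j'}K_k}\le x_{\lambda_jK_k}$ lies to the left of $I_{j'}$. So each of the $d$ values of $K_k$ marks at most one interval.
\end{proof}

\section{A differential inequality for small fields}

Put $U_\infty\equiv1+a$. For $q=3$, where $t_*<0.014$, let $c_1=3$ and $c_2=1$. For $q\ge4$ let $c_1=2$, and fix $c_2>0$ with $c_2t_*<0.04$ and $c_2t_*^2<40a$. The operator
\[
\cL f=f'''+c_1f''-c_2(tf'-f)
\]
annihilates the function $f(t)=t$.

\begin{lemma}\label{lem:real}
We have $\cL U_K(t)>0$ for all $K\in[0,\infty]$ and $0<t\le t_*$ with $t\ne x_K$.
\end{lemma}

\begin{proof}
This is clear for $K=\infty$. For finite $K$ write $U=U_K$. By \eqref{eq:der},
\[
U'''+c_1U''=\frac{2b}{\eta^4}\,U',\qquad b=6r^2-(1+3r^2)\eta-c_1m\eta^2 .
\]

Suppose first that $m<0$. Put $r_0=0.3$ if $q=3$ and $r_0=0.4$ otherwise, so that $r_0\le0.9a$. We have $g_K(r)=x_K-t\ge a(1-K)$, that is, $(1-K)(a-r)\le\artanh r-r$. For $r\le r_0$, this and \eqref{eq:artanh} give
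\[
\eta=r^2+(1-K)(1-r^2)\le r^2+\frac{r^3}{3(a-r)}\le4r^2,
\]
and so $b\ge(\frac12-3r^2)\eta\ge0.02\,\eta$. For $r\ge r_0$, minimizing over $\eta$ gives
\[
b\ge6r^2\Big(1-\frac{(1+3r^2)^2}{24c_1r^3}\Big)\ge0.09,
\]
because the fraction decreases on $(0,1)$ and is less than $0.83$ at $r_0$. In both cases $\cL U\ge(0.04-c_2t_*)U'+c_2U>0$.

Now suppose that $m>0$. Then $x_K<t_*$, so $K>1$ and $\eta\le r^2$. Hence
\[
b\ge5r^2(1-r^2)-(c_1-2)\eta^2\ge\eta^2(5U'-c_1+2).
\]
For $q\ge4$ we obtain $\cL U\ge10U'^2-c_2t_*U'+c_2a>0$. For $q=3$ we obtain
\[
\cL U\ge2\eta^{-2}U'(5U'-1)-t_*U'+U ,
\]
which is positive if $U'\ge\frac14$. If $U'<\frac14$, then $r^2>\frac34$, so $\eta>\frac12$ and $U>1$. In that case $\cL U\ge-0.4-t_*/4+1>0$.
\end{proof}

We say that a real function $f$ has a \emph{wave} on $[x^-,x^+]$ if $f(x^-)=f(x^+)=0$ and $f(p)<0<f(p')$ for some $x^-<p<p'<x^+$. If such an $f$ is continuous, and differentiable in the interior, then $f'$ takes the signs $-,+,-$ in this order.

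\begin{cor}\label{cor:real}
Let $(\lambda,t^-,t^+)$ be a jump.
\begin{enumerate}
\item The function $\Psi(\cdot,\lambda)$ has a wave on $[t^-,t^+]$, and $t^-<\max_kx_{\lambda K_k}<\ell$.
\item If $t^+\le t_*$, or if $\lambda K_k\ge1$ for all $k$, then $(t^-,t^+)$ is marked at $\lambda$.
\end{enumerate}
\end{cor}

\begin{proof}
Write $\Psi=\Psi(\cdot,\lambda)$. It does not vanish identically on any subinterval of $(0,\infty)$. On $(0,t_*)$ this follows from Lemma \ref{lem:real}, while on $(t_*,\infty)$ the function is analytic and tends to $-\infty$. So $\Phi_\lambda$ is below its maximum somewhere in $(t^-,t^+)$, which gives the wave. By \eqref{eq:der}, $\Psi$ is concave to the right of $\max_kx_{\lambda K_k}$, so it has no wave there. This proves (1).

For (2), suppose that the interval is not marked. Then $t^->0$. Otherwise, by Lemma \ref{lem:fields}(3), some $U_{\lambda K_k}-a$ would be negative at $t^-$ and positive at $t^+$, which would mark the interval. Moreover, $\Psi$ is continuous on $[t^-,t^+]$ and smooth in the interior.

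Let $t^+\le t_*$. Since $\Psi/t$ has a wave, $W=t\Psi'-\Psi=t^2(\Psi/t)'$ has a positive local maximum. At this point $W'=t\Psi''=0$ and $W''=t\Psi'''\le0$. So $\cL\Psi<0$, contrary to Lemma \ref{lem:real}.

If all $\lambda K_k\ge1$, then $\eta\le r^2$ for every block, and \eqref{eq:der} gives $\Psi'''>0$. Thus $\Psi'$ is convex and cannot take the signs $-,+,-$.
\end{proof}

\section{Continuation to the Yang--Lee edges}

For $K=1-\vep\in(0,1]$, the zeros of $g_K'(m)=(\vep+Km^2)/(1-m^2)$ are $\pm i\sqrt{\vep/K}$. The corresponding critical values of $g_K$ are $\pm i\sigma(\vep)$, where
\[
\sigma(\vep)=\int_0^\vep\sqrt{\frac\theta{1-\theta}}\,d\theta=\tfrac23\vep^{3/2}\big(1+O(\vep)\big).
\]
Note that $x_K=t_*+a\vep$. For $t_*\le x<\ell$ and $0<\delta<a$ define
\begin{gather*}
\varsigma(x)=\sigma\Big(\frac{x-t_*}a\Big),\qquad z(x)=x+i\varsigma(x),\\
D_\delta=\{t\in\mathbb C:\ t_*\le\Re t\le t_*+\delta,\ |\Im t|\le\varsigma(\Re t)\}.
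\end{gather*}
The function $\varsigma^2$ is analytic at $t_*$ and has a triple zero there. We call $(K,t)$ a \emph{branch point} if $0<K\le1$ and $t$ is $z(x_K)$ or its conjugate.

\begin{lemma}\label{lem:cont}
For small $\delta$, the map $(K,t)\mapsto U_K(t)$ extends from $[0,\infty]\times[t_*,\infty)$ to a continuous function on $[0,\infty]\times(D_\delta\cup[t_*,\infty))$ with $U_K(\bar t)=\overline{U_K(t)}$ and the following properties.
\begin{enumerate}
\item Near every $(K,t)$ with $K<\infty$ that is not a branch point, it is the restriction of a holomorphic function of both variables.
\item For $K$ outside a given neighborhood of $1$, the $U_K$ are holomorphic on a common disc around $t_*$ and depend continuously on $K$. There $KU_K'\to0$ as $K\to\infty$.
\item Let $\lambda_0>0$, and let $t_0$ lie in $(t_*,\infty)$ or in the interior of $D_\delta$. Then the functions $(t,\lambda)\mapsto U_{\lambda K}(t)$ are holomorphic on a common complex neighborhood of $(t_0,\lambda_0)$ and depend continuously on $K\in[0,\infty]$.
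\end{enumerate}
\end{lemma}

\begin{proof}
For real $t\ge t_*$ and $(K,t)\ne(1,t_*)$, the solution $m$ of \eqref{eq:cw} is a simple root, so the implicit function theorem applies. For bounded complex $t$ and large complex $K$ of small argument, the map $m\mapsto\tanh(t-\ell+K(m+a))$ is a contraction of the disc $|m-1|\le\frac12$. Its fixed point is $1+O(e^{-|K|})$. These two facts give the extension for $K$ away from $1$, together with (2).

For $K$ near $1$, fix a small closed disc around $0$ on which $\Re g_K'''>0$ and on which $g_1$ vanishes only at $0$. For real $K$ near $1$ and complex $h$ near $0$, Rouch\'e's theorem shows that $g_K(m)=h$ has three roots in this disc. They tend to $0$ as $(K,h)\to(1,0)$. Call a root \emph{principal} if
\begin{equation}\label{eq:principal}
\Theta_K(m):=\int_0^1\Re g_K'(\theta\Re m+i\Im m)\,d\theta\ge0 .
\end{equation}
Since $g_K$ preserves the imaginary axis, $\Re h=\Theta_K(m)\Re m$.

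We claim that there is exactly one principal root if $h=t-x_K$ with $t\in D_\delta$. If $\Re h>0$, no root is imaginary, and the principal roots are those with $\Re m>0$. Their number, counted with multiplicity, is therefore constant. The case $K=1$, $h>0$ shows that it is one. The case $\Re h<0$ is symmetric. If $\Re h=0$, then $K=1-\vep\le1$ and $|h|\le\sigma(\vep)$. The graph of $v\mapsto\arctan v-Kv$ shows that all three roots are then of the form $iv$. Exactly one such point satisfies $|v|\le\sqrt{\vep/K}$, which is condition \eqref{eq:principal}. It is a simple root unless $(K,t)$ is a branch point.

Let $U_K(t)-a$ be the principal root. It is continuous in $(K,t)$ because \eqref{eq:principal} is a closed condition. By uniqueness it commutes with conjugation, and it agrees with the earlier definition for real $t$. The implicit function theorem gives (1). The two constructions agree where both apply, by the identity theorem. Finally, (3) follows from (1), compactness and the contraction argument.
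\end{proof}

The function $x\mapsto\Re g_K'(x+iv)$ is even and convex in the disc used above. So for $K$ near $1$ the principal root also satisfies
\begin{equation}\label{eq:reg}
\Re g_K'(m)\ge\Theta_K(m)\ge0 .
\end{equation}

Near $(K,t)=(1,t_*)$, equation \eqref{eq:cw} is approximately cubic. We need the following fact about the cubic.

\begin{lemma}\label{lem:cubic}
Let $\xi=r+iv$ with $r\in\R$, $0<v<1$ and $\Im(\xi+\xi^3/3)=\frac23$. Then
\[
\Re\frac{5\xi^2-1}{(1+\xi^2)^5}>0 .
\]
\end{lemma}

\begin{proof}
The assumption says that $r^2=(1-v)^2(2+v)/(3v)$. For $Z=1+\xi^2$ this gives
\[
X:=\Re Z=\frac{2(1-v^3)}{3v}>0,\qquad T:=\Big(\frac{\Im Z}{\Re Z}\Big)^2=\frac{3v^3(2+v)}{(1+v+v^2)^2}.
\]
The quantity in question has the sign of
\[
X^{-5}\Re\big((5Z-6)\bar Z^5\big)=5X(1+T)(1-6T+T^2)-6(1-10T+5T^2).
\]
Multiplied by $\frac32v(1+v+v^2)^5$, the right-hand side becomes
\begin{multline*}
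5+16v+30v^2-140v^3-55v^4+540v^5+1416v^6+600v^7-360v^8\\
+1240v^9+2600v^{10}+1896v^{11}+800v^{12}+160v^{13}.
\end{multline*}
The arithmetic-geometric mean inequality gives $16v+540v^5>140v^3$ and $30v^2+1416v^6>55v^4$. Since also $600v^7>360v^8$, the polynomial is positive.
\end{proof}

We now extend Lemma \ref{lem:real} beyond $t_*$, along the curve $z$. We will need two versions, indexed by $\iota\in\{0,1\}$. Put
\[
R_K(x)=\frac{\Re\big(z(x)^{-\iota}\,U_K(z(x))\big)}{\Re\big(z(x)^{1-\iota}\big)} .
\]

\begin{proposition}\label{prop:edge}
There is $\delta>0$, depending on $q$ only, such that the following holds for $\iota\in\{0,1\}$ and all $K\in[0,\infty)$.
\begin{enumerate}
\item On $D_\delta$, the function $\Re(t^{-\iota}U_K(t))$ is bounded below by a positive constant independent of $K$. Except at branch points, $\Re\big(t^{-\iota}\,\partial_K(KU_K(t))\big)>0$.
\item There are real constants $c_3,c_4$, depending only on $q$ and $\iota$, such that
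\[
R_K'''(x)+c_3R_K''(x)+c_4R_K'(x)>0\qquad(t_*<x\le t_*+\delta,\ x\ne x_K).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The lower bound in (1) follows from \eqref{eq:pos} and uniform continuity. Differentiating $y(U_K)=t+KU_K$ gives
\begin{equation}\label{eq:dK}
\partial_K(KU_K)=U_K\,(1+KU_K').
\end{equation}
Suppose that one of the two remaining inequalities fails for every $\delta$, with $c_3,c_4$ as chosen in Step 1. Then it fails along a sequence of pairs $(K,t)$, none of them a branch point, such that $\Im t\ge0$, $t\to t_*$ and $K$ converges in $[0,\infty]$. In the case of (2), $t=z(x)$. We suppress the index of the sequence and show that the inequality does hold along a subsequence.

\emph{Step 1: $K$ does not tend to $1$.} By Lemma \ref{lem:cont}(2), the expression \eqref{eq:dK} tends to a positive number, which gives (1).

For (2), put $f=U_K/t$. The real part at $x+i\varsigma$ of a holomorphic function that is real on $\R$ is analytic in $(x,\varsigma^2)$. So $R_K$ is analytic near $t_*$ and depends continuously on $K$, together with its derivatives. Also,
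\[
R_K=f-\varsigma^2\Big(\frac{f''}2+(1-\iota)\frac{f'}x\Big)+O(\varsigma^4).
\]
At $t_*$ we therefore have $R_K'=f'$ and $R_K''=f''$, while $R_K'''-f'''$ is a linear combination of $f'$ and $f''$ with coefficients independent of $K$. The same is true of $\cL U_K/t_*-f'''$. Hence we can choose $c_3,c_4$ such that
\[
(R_K'''+c_3R_K''+c_4R_K')(t_*)=\cL U_K(t_*)/t_*\qquad\text{for all }K\in[0,\infty]\setminus\{1\}.
\]
This is positive by Lemma \ref{lem:real}, and (2) follows by continuity.

\emph{Step 2: rescaling when $K\to1$.} Put
\[
\vep=1-K,\quad h=t-x_K,\quad \vep_0=(\Re t-t_*)/a\ge0,\quad \tau=|\vep|^{1/2}+|h|^{1/3},
\]
and $m=U_K(t)-a$. Then $0<\tau\to0$ and $a(\vep_0-\vep)=\Re h=O(\tau^3)$. As $m\to0$ and $h=\vep m+m^3/3+O(m^5)$, we also have $m=O(\tau)$. Along a subsequence,
\[
\vep/\tau^2\to b,\qquad \vep_0/\tau^2\to b\ge0,\qquad h/\tau^3\to\hat h,\qquad m/\tau\to\xi=r+iv .
\]
Here $\hat h=b\xi+\xi^3/3$ and $(b,\hat h)\ne(0,0)$. Condition \eqref{eq:principal} and the definition of $D_\delta$ yield
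\[
b+\frac{r^2}3-v^2\ge0,\qquad 0\le\Im\hat h=v\Big(b+r^2-\frac{v^2}3\Big)\le\frac23b^{3/2}.
\]
The last inequality is an equality if $t=z(x)$. These relations imply $v\ge0$ and $\Im\hat h\ge v(\frac83v^2-2b)$. So $v\le\sqrt b$, and $v=\sqrt b>0$ forces $r=0$. Three cases remain:
\[
\text{(I) } b=0,\ \xi\in\R\setminus\{0\};\qquad \text{(II) } 0\le v<\sqrt b;\qquad \text{(III) } \xi=i\sqrt b\ne0 .
\]

Put $\Delta=g_K'(m)=1/U_K'(t)$. Then $\Delta/\tau^2\to b+\xi^2$, and this limit has positive real part in cases (I) and (II). In case (III), let $m_0=i\sqrt{\vep/K}$. Then $m-m_0=o(\tau)$ and $g_K''(m_0)\sim2i\tau\sqrt b$. Taylor expansion at $m_0$ gives
\[
\Delta^2=4i\tau\sqrt b\,\big(t-z(x_K)\big)\,(1+o(1)).
\]
The point $t$ lies on or below the curve $z$, whose slope tends to $0$ at $t_*$. Together with \eqref{eq:reg}, this shows that in case (III)
\begin{equation}\label{eq:arg}
|\arg\Delta|\le\frac\pi4+o(1),\qquad\text{and}\qquad|\arg\Delta|\to\frac\pi4\ \text{ if }t=z(x).
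\end{equation}
In all three cases $\limsup|\arg U_K'(t)|<\pi/2$. Since $t^{-\iota}U_K(t)\to at_*^{-\iota}>0$, (1) follows from \eqref{eq:dK}.

\emph{Step 3: proof of (2) in case (I).} Here $\xi$ is a simple root of the limiting cubic. So the functions $X\mapsto\tau^{-1}(U_K(x+\tau^3X)-a)$ extend holomorphically to a fixed disc around $0$. They are real for real $X$ and converge to the real branch of $(3(\hat h+X))^{1/3}$. On this disc
\[
\tau^{-6}\varsigma^2(x+\tau^3X)=O\big(\tau^{-6}(\vep_0+\tau^3)^3\big)\to0 .
\]
By Cauchy's estimates, the derivatives of this expression in $X$ tend to $0$ as well. Using analyticity in $(x,\varsigma^2)$ as in Step 1, we obtain
\[
\tau^{3j-1}R_K^{(j)}(x)\to\frac1{t_*}\,\frac{d^j}{d\hat h^j}(3\hat h)^{1/3}\qquad(j=1,2,3).
\]
For $j=3$ the limit is $10/(t_*\xi^8)>0$. Thus $R_K'''$ is positive and of larger order than $R_K''$ and $R_K'$.

\emph{Step 4: proof of (2) in cases (II) and (III).} Now $\vep_0$ is of exact order $\tau^2$. So $z'\to1$, $z''=O(\tau^{-1})$ and $z'''=O(\tau^{-3})$. At the point $t$,
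\[
U_K''=-\frac{g_K''}{\Delta^3},\qquad U_K'''=\frac{3(g_K'')^2-\Delta g_K'''}{\Delta^5}=\frac{2\tau^2\,(5\xi^2-b+o(1))}{\Delta^5}.
\]
Since $\Im\hat h>0$, the number $\xi$ is not real, and so $5\xi^2\ne b$. From $g_K''=O(\tau)$ and $\Delta=O(\tau^2)$ we get
\[
U_K''/U_K'''=O(\tau^3),\qquad U_K'/U_K'''=O(\tau^6),\qquad U_K/U_K'''=O(\tau^8).
\]
By the chain and product rules, $R_K'$ and $R_K''$ are $o(|U_K'''|)$, and
\[
t_*R_K'''=\Re U_K'''+o(|U_K'''|).
\]
It remains to see that $\Re U_K'''/|U_K'''|$ has a positive limit. In case (II) this is Lemma \ref{lem:cubic}, applied to $\xi/\sqrt b$. In case (III) we have $5\xi^2-b=-6b$, and by \eqref{eq:arg} the limit is $-\cos(5\pi/4)>0$.
\end{proof}

We fix $\delta$ as in the proposition. We take it so small that, for both values of $\iota$, the equation $\varphi''+c_3\varphi'+c_4\varphi=0$ has a positive solution $\varphi$ on $[t_*,t_*+\delta]$.

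\begin{cor}\label{cor:edge}
If $x\mapsto\Re\big(z(x)^{-\iota}\,\Psi(z(x),\lambda)\big)$ has a wave on $[x^-,x^+]\subset[t_*,t_*+\delta]$, then $(x^-,x^+)$ is marked at $\lambda$.
\end{cor}

\begin{proof}
The function $R=\lambda\sum_kw_kR_{\lambda K_k}-1$ has the same signs, so it also has a wave. If the interval is not marked, then $R$ is smooth on it, and $R'/\varphi$ has a local maximum. At this point $R'''+c_3R''+c_4R'=\varphi\,(R'/\varphi)''\le0$. This contradicts Proposition \ref{prop:edge}(2).
\end{proof}

\section{The number of phase transitions}

To compare different models, we encode each of them by the measure $w=\sum_kw_k\delta_{K_k}$. For any finite measure $w\ne0$ on $[0,\infty]$ and $t\in D_\delta\cup[t_*,\infty)$, put
\[
\Psi_w(t,\lambda)=\lambda\int U_{\lambda K}(t)\,w(dK)-t .
\]
Fix $\iota$. By Proposition \ref{prop:edge}(1), and by \eqref{eq:dK} for real $t>t_*$, the function $\Re(t^{-\iota}\Psi_w(t,\lambda))$ is strictly increasing in $\lambda$. It is negative for small $\lambda$ and positive for large $\lambda$. Let $\Lambda_w(t)$ be its zero, so that
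\begin{equation}\label{eq:Lambda}
\Re\big(t^{-\iota}\Psi_w(t,\lambda)\big)\ \text{ has the sign of }\ \lambda-\Lambda_w(t).
\end{equation}
By Lemma \ref{lem:cont}, $\Lambda_w(t)$ is jointly continuous in $t$ and $w$, for the weak topology. For real $t$ it does not depend on $\iota$.

\begin{lemma}\label{lem:nonconst}
The function $\Lambda_w$ is not constant on any subinterval of $(t_*,\infty)$. Moreover, there are $\iota\in\{0,1\}$ and $\bar x\in(t_*,t_*+\delta)$ with $\Lambda_w(z(\bar x))\ne\Lambda_w(t_*)$.
\end{lemma}

\begin{proof}
The first claim holds because $\Psi_w(\cdot,\lambda)$ is analytic on $(t_*,\infty)$ and tends to $-\infty$. Suppose that the second fails, and let $\lambda=\Lambda_w(t_*)$. Then $\Re\Psi_w(t,\lambda)$ and $\Re(\Psi_w(t,\lambda)/t)$ both vanish for $t=z(x)$, $t_*<x<t_*+\delta$. These $t$ are not real, so $\Psi_w(\cdot,\lambda)$ vanishes on a smooth boundary arc of $D_\delta$. Extended by zero across the arc, it is holomorphic by Morera's theorem. Hence it vanishes on $D_\delta$, contrary to the first claim.
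\end{proof}

A \emph{staircase} of length $L$ for $\Lambda_w$ on an oriented arc consists of points $p_1<p_1'<\dots<p_L<p_L'$ of the arc and levels $\lambda_1\le\dots\le\lambda_L$ such that
\[
\Lambda_w(p_j)>\lambda_j>\Lambda_w(p_j')\qquad(1\le j\le L).
\]
The pairs $(p_j,p_j')$ are its \emph{steps}. By Corollary \ref{cor:real}(1) and \eqref{eq:Lambda}, a chain of jumps in $[t_*,\infty)$ gives a staircase on the real axis with the same $\lambda_j$.

\begin{lemma}\label{lem:normal}
Let $w^{(n)}\to w\ne0$. Let $I$ be a compact line segment in $(t_*,\infty)$ or in the interior of $D_\delta$. If the functions $\Lambda_{w^{(n)}}$ have staircases on $I$ whose lengths tend to infinity, then $\Lambda_w$ is constant on $I$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cont}(3), $\Psi_{w^{(n)}}\to\Psi_w$ uniformly on a complex neighborhood of each point $(t,\Lambda_w(t))$, $t\in I$. At these points $\partial_\lambda\Re(t^{-\iota}\Psi_w)>0$. So $\Lambda_w$ is real analytic on $I$, and $\Lambda_{w^{(n)}}\to\Lambda_w$ with all derivatives along $I$. A staircase of length $L$ forces at least $2L-2$ zeros of the first derivative. By compactness and Rolle's theorem, all derivatives of $\Lambda_w$ vanish at some point of $I$.
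\end{proof}

For $\bar x\in(t_*,t_*+\delta)$, let $\Gamma(\bar x)$ be the arc that follows the curve $z$ from $t_*$ to $z(\bar x)$ and then descends vertically to $\bar x$.

\begin{lemma}\label{lem:push}
If $\Lambda_w$ has a staircase on $(t_*,\bar x)$, then it has a staircase on $\Gamma(\bar x)$ with the same levels.
\end{lemma}

\begin{proof}
Let $D=D_{\bar x-t_*}$, a closed Jordan domain. The function $\Re(t^{-\iota}\Psi_w(t,\lambda_j))$ is continuous on $D$, harmonic in the interior and invariant under conjugation. By \eqref{eq:Lambda} and the maximum principle, the component of $\{t\in D:\Lambda_w(t)>\lambda_j\}$ containing $p_j$ meets $\partial D$. Join $p_j$ to $\partial D$ within this component, and reflect the parts of the path that lie below the real axis. We get a path in $D^+=D\cap\{\Im t\ge0\}$ from $p_j$ to $\Gamma(\bar x)$ on which $\Lambda_w>\lambda_j$. In the same way, there is a path in $D^+$ from $p_j'$ to $\Gamma(\bar x)$ on which $\Lambda_w<\lambda_j$.

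Since $\lambda_j\le\lambda_{j+1}$, the path from $p_j'$ is disjoint from the paths from $p_j$ and $p_{j+1}$. The set $D^+$ is a closed Jordan domain bounded by $[t_*,\bar x]$ and $\Gamma(\bar x)$. In such a domain the endpoints of two disjoint paths cannot interlace on the boundary. So the paths arrive on $\Gamma(\bar x)$ in the order in which they start.
\end{proof}

\begin{proposition}\label{prop:count}
There is a constant $C_q$, depending on $q$ only, such that $\cN\le d+C_q$ for all $s$, $\gamma$ and $0<\alpha<\beta$.
\end{proposition}

\begin{proof}
Otherwise there are models $w^{(n)}$ with $d_n$ different block sizes and chains of $L_n$ jumps such that $L_n-d_n\to\infty$. Write $\Lambda_n=\Lambda_{w^{(n)}}$. Multiplying $(\alpha,\beta)$ by a constant only rescales $\lambda$, so we may assume that $\Lambda_n(t_*)=1$. This means $\int U_K(t_*)\,w^{(n)}(dK)=t_*$. By \eqref{eq:pos}, the total masses are bounded away from $0$ and $\infty$. So we may also assume that $w^{(n)}\to w\ne0$.

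Choose $\iota$ and $\bar x$ for $w$ by Lemma \ref{lem:nonconst}, and put $\vep=\frac13|\Lambda_w(z(\bar x))-1|>0$. Choose $\tilde x\in(t_*,\bar x)$, and split the vertical part of $\Gamma(\bar x)$ into a short upper segment $I^+$ and a lower segment $I^-$, in such a way that
\[
|\Lambda_w-1|<\vep\ \text{ on }[t_*,\tilde x],\qquad |\Lambda_w-1|>2\vep\ \text{ on }I^+ .
\]
Both segments are closed, and $I^-$ lies in the interior of $D_\delta$. For large $n$ the same inequalities hold for $\Lambda_n$. We now discard a bounded number of jumps from each chain.

At most three of the intervals $(t_j^-,t_j^+)$ contain one of the points $t_*$, $\tilde x$, $\ell$. None lies in $[\ell,\infty)$, by Corollary \ref{cor:real}(1). The number of those in $[\tilde x,\ell]$ is bounded, by Lemmas \ref{lem:nonconst} and \ref{lem:normal}. After discarding these, every jump lies in $[0,t_*]$ or in $[t_*,\tilde x]$.

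The jumps in $[t_*,\tilde x]$ give a staircase with levels in $(1-\vep,1+\vep)$. We move it to $\Gamma(\bar x)$ by Lemma \ref{lem:push}. All but at most two of its steps lie within one of the three pieces of $\Gamma(\bar x)$. No step lies within $I^+$, because $\Lambda_n$ takes none of the levels there. The number of steps within $I^-$ is bounded. Indeed, otherwise $\Lambda_w$ would be constant on $I^-$ by Lemma \ref{lem:normal}. As $I^-$ meets $I^+$, we would get $|\Lambda_n-1|>\vep$ on $I^-$ for large $n$, which allows no step at all.

So, after discarding a bounded number of steps, we have a staircase on the curve $z$. Identify its points with their real parts $p_1<p_1'<\dots<p_L'$, and let $\lambda_1\le\dots\le\lambda_L$ be its levels. For $1<j<L$, consider the equation $\Lambda_n(z(x))=\lambda_j$. Let $x_j^-$ be its last solution before $p_j$, and let $x_j^+$ be its first solution after $p_j'$. These exist and satisfy $p_{j-1}'<x_j^-$ and $x_j^+<p_{j+1}$, because
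\[
\Lambda_n(z(p'_{j-1}))<\lambda_j<\Lambda_n(z(p_{j+1})).
\]
On $[p_j',x_j^+)$ we have $\Lambda_n\circ z<\lambda_j\le\lambda_{j+1}$, and hence $x_j^+\le x_{j+1}^-$. By \eqref{eq:Lambda} and Corollary \ref{cor:edge}, each $(x_j^-,x_j^+)$ is marked at $\lambda_j$.

The jumps in $[0,t_*]$ are marked as well, by Corollary \ref{cor:real}(2). They come earlier in the chain, and they lie to the left of all the intervals $(x_j^-,x_j^+)$. By Lemma \ref{lem:mark}, the two families together have at most $d_n$ members. Thus $L_n-d_n$ is bounded above, a contradiction.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider the block spin Potts model with $q\ge3$ colors, $0<\alpha<\beta$, and block proportions $\gamma_1,\dots,\gamma_s>0$ taking $d$ different values.
\begin{enumerate}
\item The number of first-order transitions, counted with multiplicity, satisfies
\[
1\le\cN\le d+C_q,
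\]
where $C_q$ depends on $q$ only. In particular, there are at most $q(d+C_q+1)$ equilibria at any temperature.
\item Let $\lambda_c$ be the smallest transition point. For $\lambda<\lambda_c$, $M_N$ converges to $Q$ in probability. If $\lambda>\lambda_c$ is not a transition point, the law of $M_N$ converges weakly to $\frac1q\sum_c\delta_{\nu^c(u)}$, where $u$ is the unique profile. Its entries are positive and strictly increasing in the block proportion. At a transition point, every limit law is carried by the finitely many matrices $\nu^c(u)$ with $u$ a profile. The matrix $Q$ is among them only at $\lambda_c$.
\item If $\beta\le2\alpha$ or $d=1$, then $\cN=1$. For $d=1$ we have $\lambda_c\,(\beta+(s-1)\alpha)/s=\zeta_q$.
\item If $2\alpha\le t_*\gamma_{\min}(\beta-\alpha)$, then $\cN\le d$. If $\log(q-1)\ge2+4/\gamma_{\min}$, then $\cN\le d$ for all $0<\alpha<\beta$.
\item If $\alpha/\beta$ is small enough, depending on $q$ and $\gamma$, there are exactly $d$ transition points.
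\end{enumerate}
\end{thm}

\begin{proof}
A non-zero profile has a field in $[2\ell\alpha/\beta,\lambda\alpha/2]$. So $0$ is the only profile for small $\lambda$. It is clearly not a profile for large $\lambda$. Limits of profiles are profiles, so there is a largest $\lambda_c$ at which $0$ is a profile. By Lemma \ref{lem:fields}(2), $0$ is the only profile for $\lambda<\lambda_c$. By Lemma \ref{lem:fields}(3), a limit of profiles as $\lambda\downarrow\lambda_c$ is not $0$. So $\lambda_c$ is the smallest transition point. Together with Proposition \ref{prop:count}, this proves (1).

Part (2) follows from the large deviation principle, Lemma \ref{lem:color} and the invariance of $\mu_{N,\lambda}$ under permutations of the colors. The claims on the entries hold because $u_k=U_{\lambda K_k}(t)$ with $t>0$.

(3) If $\beta\le2\alpha$, every non-zero field is at least $\ell$. If $d=1$, a non-zero profile has equal entries of size at least $2a$, so its field exceeds $x_{\lambda K_1}$. In both cases Corollary \ref{cor:real}(1) shows that every jump has $t^-=0$. Thus a chain has at most one jump. For $d=1$, the non-zero profile at $\lambda_c$ satisfies $F_{\lambda_c}(u)=0$, so $u_k=2a$ by \eqref{eq:value}. The equation $y(u_k)=t+\lambda_cK_ku_k$ then reads $2\ell=2a\kappa\lambda_c(\alpha+(\beta-\alpha)/s)$, as claimed.

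(4) A jump with $t^+>t_*$ has $\lambda\alpha>2t_*$. Since $\kappa\ge\frac14$, the first assumption gives $\lambda K_k\ge\lambda\alpha/(2t_*)>1$ for all $k$. So every jump is marked by Corollary \ref{cor:real}(2), and Lemma \ref{lem:mark} gives $\cN\le d$. The second assumption implies $t_*\gamma_{\min}\ge2$. Then either the first assumption holds, or $\beta\le2\alpha$ and (3) applies.

(5) Normalize $\beta-\alpha=1$, so that $x_{\lambda K_k}=\ell(1-\lambda\gamma_k/\zeta_q)$. Fix $0<\theta_0<\dots<\theta_d$ such that each interval $(\theta_{j-1},\theta_j)$ contains one of the $d$ numbers $\zeta_q/\gamma_k$. For $\lambda\le\theta_d$ all fields lie in $[0,\theta_d\alpha/2]$. Let $\alpha$ be so small that $\theta_d\alpha/2$ is less than $t_*$ and less than all $|x_{\theta_jK_k}|$.

Then every profile at $\theta_j$ has $u_k>a$ exactly for the blocks of the $j$ largest sizes. Moreover, no profile with $\lambda\le\theta_d$ has an entry equal to $a$, since this would require $\lambda K_k\le1$ and $t=x_{\lambda K_k}\ge t_*$. On an interval without transition points the profile depends continuously on $\lambda$. Hence each $(\theta_{j-1},\theta_j)$ contains a transition point. By (4), there are no others when $\alpha$ is small.
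\end{proof}

For $d=1$, parts (2) and (3) recover \cite[Theorem 4.7]{KLS20}, where at most $q+1$ equilibria coexist. The next result shows that our bound on the number of equilibria is also optimal up to an additive constant depending on $q$.

\begin{proposition}
For all $q\ge3$ and $s\ge2$ there are $0<\alpha<\beta$ and proportions $\gamma$, arbitrarily close to uniform, for which there are exactly $qs+1$ equilibria at $\lambda=1$.
\end{proposition}

\begin{proof}
Use $K_1,\dots,K_s$ and $J=\kappa\alpha$ as parameters. Then $\gamma_k=K_k/\sum_jK_j$ and
\[
F_1(u)=\frac J2\Big(\sum_k\gamma_ku_k\Big)^2+\sum_k\gamma_k\Big(\frac{K_k}2u_k^2-Y(u_k)\Big).
\]
At $J=0$ and $K_k=\ell/a$, the maximizers are the points $2a\mathbf 1_I$ with $I\subset\{1,\dots,s\}$. They are non-degenerate and have the value $0$. For nearby parameters they continue to local maximizers, and these are the only candidates for profiles. Their values $V_I$ are analytic in the parameters, with $V_\emptyset=0$. To first order,
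\[
V_I=\frac{2a^2}s\sum_{k\in I}\Big(K_k-\frac\ell a\Big)+\frac{2a^2}{s^2}J|I|^2+\cdots .
\]
By the implicit function theorem, the $s$ equations $V_{\{1,\dots,j\}}=0$ have a solution $K_k=\ell/a-(2k-1)J/s+O(J^2)$. For this solution,
\[
V_I=\frac{2a^2J}{s^2}\Big(|I|^2-\sum_{k\in I}(2k-1)\Big)+O(J^2).
\]
For small $J>0$ this is negative unless $I=\{1,\dots,j\}$ with $0\le j\le s$. So there are exactly $s+1$ profiles, and one of them is $0$.
\end{proof}

\begin{rem}
The factor $2$ in Theorem \ref{thm:main}(3) cannot be replaced by a larger constant independent of $q$. Let $\beta>2\alpha$ and $s=2$, and choose $\gamma$ with $\beta(\gamma_1-\gamma_2)>2\alpha\gamma_1$. As $q\to\infty$,
\[
\ell^{-1}F_{\theta\ell}\big((1+a)v\big)\to\frac\theta2\sum_{k,k'}A_{kk'}\gamma_k\gamma_{k'}v_kv_{k'}-2\sum_k\gamma_kv_k,
\]
uniformly for $v\in[0,1]^2$ and bounded $\theta$. The limit is strictly convex, so it is maximal only at vertices. As $\theta$ increases, its maximizer is successively $(0,0)$, $(1,0)$ and $(1,1)$. For large $q$ the rescaled profiles stay close to these vertices, so there are at least two transition points.
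\end{rem}

\end{document}
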